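\documentclass[11pt,a4paper]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{{\rm prox}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Smoothed Oracle Complexity of Nonconvex Composite Minimization Is \(\widetilde{\Theta}(\epsilon^{-2})\) in Polylogarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Proximal Newton-type methods for minimizing \(f+g\), with \(f\) smooth and \(g\) convex, reduce the KKT residual to \(\epsilon\) in \(\mathcal{O}(\epsilon^{-2})\) iterations and converge much faster near a regular solution. We show that for a general convex \(g\), accessed through an oracle, a random perturbation of the problem need not bring the fast phase any earlier. We construct instances of dimension polylogarithmic in \(1/\epsilon\) on which every randomized algorithm needs \(\Omega(\epsilon^{-2}/\log^2(1/\epsilon))\) oracle calls to find an \(\epsilon\)-stationary point. The algorithm knows \(f\), and one call solves any convex subproblem involving \(g\) exactly. The bound survives every perturbation of \(f\) that is independent of \(g\) and has Hessian norm at most \(c/\log^2(1/\epsilon)\); the linear part of the perturbation may have any size and distribution. With high probability the instances have a unique stationary point and are strongly convex on the unit ball around it. Consequently, under linear perturbations, accuracy \(e^{-c\sqrt n}\) in dimension \(n\) requires \(e^{\Omega(\sqrt n)}\) calls, and no method has smoothed oracle complexity polynomial in the dimension, the inverse noise level and \(\log(1/\epsilon)\).
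\end{abstract}

\section{Introduction}\label{intro}

Our subject is the complexity of finding a stationary point of
\begin{equation}\label{eq:ncp}
\min_{x\in\R^n}\ \varphi(x):=f(x)+g(x),
\end{equation}
where \(f\) is smooth and possibly nonconvex and \(g\) is convex. Stationarity is measured by the KKT residual \(\cG(x)=x-\prox_g(x-\nabla f(x))\), where \(\prox_g(u)=\argmin_x\{g(x)+\frac12\|x-u\|^2\}\). A point is \emph{\(\epsilon\)-stationary} if \(\|\cG(x)\|\le\epsilon\). We work with the usual problem class, with the Lipschitz constant and the initial gap normalized to one.

\begin{assumption}\label{assume:ncp}
\begin{itemize}
\item[(i)] \(f\) is twice continuously differentiable and \(\nabla f\) is \(1\)-Lipschitz.
\item[(ii)] \(g\) is proper, closed and convex.
\item[(iii)] The level sets of \(\varphi\) are bounded, and a point \(x_0\) with \(\varphi(x_0)-\min\varphi\le1\) is available.
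\end{itemize}
\end{assumption}

At an iterate \(x_k\), a proximal Newton-type method chooses a positive definite matrix \(H_k\) and solves
\begin{equation}\label{eq:sub}
\min_x\Big\{\langle\nabla f(x_k),x-x_k\rangle+\tfrac12(x-x_k)^\top H_k(x-x_k)+g(x)\Big\}.
\end{equation}
The choice \(H_k=I\) gives the proximal gradient method. Two kinds of guarantees are known. Globally, \(\mathcal{O}(\epsilon^{-2})\) subproblems yield an \(\epsilon\)-stationary point \cite{B17,LW19,Z24}. Locally, suitable choices of \(H_k\) give superlinear convergence under strong convexity or error bound conditions \cite{YZS19,KL21,LPWY24,LW26}. Zhu \cite{Z24}, whose paper is our starting point, set out to obtain both guarantees for a single method.

The two guarantees do not say when the local phase begins, and one would like to merge them into a bound that is polynomial in the size of the problem and in \(\log(1/\epsilon)\). Worst-case lower bounds exclude this. For \(g\equiv0\), Carmon, Duchi, Hinder and Sidford \cite{CDHS20} proved that \(\Omega(\epsilon^{-2})\) evaluations are needed. Hamaguchi, Marumo and Takeda \cite{HMT26} recently proved that deterministic algorithms need \(\Omega(\epsilon^{-2})\) proximal calls even when \(f\) is a known quadratic. Both results use dimension polynomial in \(1/\epsilon\). Smaller powers of \(1/\epsilon\) are needed already in the plane \cite{V93,BM20,HZ23}.

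There is good reason to expect more on typical problems. Adding a generic linear function makes the minimizers of a semialgebraic problem nondegenerate \cite{DIL16}, and the randomly generated experiments in \cite{Z24} converge far faster than the global rate predicts. Smoothed analysis \cite{ST04} makes this expectation precise: an adversary chooses the problem, which is then perturbed at random. Cortild and Cartis \cite{CC26} have recently developed this approach for continuous optimization, under convexity or related conditions such as gradient domination. This leads to the following question.
\begin{quote}
After a random perturbation of size \(\sigma\), can an \(\epsilon\)-stationary point of Problem~\eqref{eq:ncp} be found with a number of convex subproblems polynomial in \(n\), \(1/\sigma\) and \(\log(1/\epsilon)\)?
\end{quote}
The lower bounds above do not answer it. The high-dimensional ones are compatible with any cost polynomial in \(n\). The low-dimensional ones disappear under perturbation, since in fixed dimension a random linear term reduces the cost to \(\mathcal{O}(\log(1/\epsilon))\); see Section~\ref{sec:smalln}.

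We answer the question in the negative. In fact, the perturbation does not even improve the exponent \(2\). In the following summary \(f\) is known to the algorithm, \(g\) is accessed through an oracle that solves convex subproblems exactly, and the perturbation is independent of \(g\).
\begin{enumerate}
\item[(a)] In dimension \(\mathcal{O}(\log^7(1/\epsilon))\), every randomized algorithm needs \(\Omega(\epsilon^{-2}/\log^2(1/\epsilon))\) calls under any perturbation of \(f\) with Hessian norm at most \(c/\log^2(1/\epsilon)\). For fixed \(\delta\in(0,1]\), the bound \(\Omega(\epsilon^{-2+\delta})\) holds in dimension \(\mathcal{O}(\log^3(1/\epsilon))\) and tolerates Hessian perturbations of a small constant size depending on \(\delta\). Under linear perturbations the smoothed complexity is \(e^{\Omega(\sqrt n)}\) at accuracy \(e^{-c\sqrt n}\) (Theorem~\ref{th:lower} and Corollary~\ref{cor:smoothed}).
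\item[(b)] The difficulty is not caused by a degenerate solution. With high probability our instances have exactly one stationary point, and both strong convexity and a Lipschitzian error bound hold on the unit ball around it (Theorem~\ref{th:local}).
\item[(c)] The dimension must grow as \(\epsilon\to0\). If the perturbation is linear with density at most \(\sigma^{-n}\), and a solution is localized by a known cube of side \(D\), then \((10D/\sigma)^n\lceil\log_2(2D\sqrt n/\epsilon)\rceil\) calls suffice in expectation (Theorem~\ref{th:upper}).
\end{enumerate}

The construction has two parts. The first is a zero-chain in the sense of \cite{CDHS20}, that is, a function whose variables must be discovered one at a time. Ours has \(T\) variables, but at every point only \(\mathcal{O}(\log T)\) of them exert a force. It forgets finished work by means of checkpoints, in the spirit of Bennett's pebbling strategy \cite{B89}, and its geometric weights recall Whitney's example \cite{W35}. The second part embeds these variables in a space of polylogarithmic dimension by sums of cosines with random phases, as in random Fourier features \cite{RR07}. The resulting random function has a translation invariant law, which is why a linear perturbation has no effect on it. The argument that a randomized algorithm discovers one hidden variable per call is adapted from \cite{WS16,CDHS20}. The main new step is to show that the embedding creates no additional stationary points.

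Section~\ref{sec:construction} describes the oracle and the instances. Section~\ref{sec:analysis} determines their stationary points and proves the lower bound. Section~\ref{sec:smalln} treats small dimension, and Section~\ref{sec:con} lists open questions. Throughout, \(c\), \(C\), \(c_i\), \(C_i\) and the constants implicit in the proofs are positive and absolute. The norm \(\|\cdot\|\) is the Euclidean or the spectral norm.

\section{A random family of composite problems}\label{sec:construction}

\subsection{The oracle and the perturbations}

\begin{definition}\label{def:oracle}
A call to the \emph{convex subproblem oracle} of a smooth strongly convex function \(g\) submits a proper closed convex function \(q:\R^n\to(-\infty,+\infty]\). The oracle returns \(\hat x=\argmin_x\{g(x)+q(x)\}\), together with the value and all derivatives of \(g\) at \(\hat x\). An \emph{algorithm} chooses each call, and its final output, as a measurable function of \(f\), of a random seed, and of the previous answers.
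\end{definition}

Thus one call evaluates \(\prox_g\), or solves \eqref{eq:sub} exactly for any \(H_k\succeq0\). If \(q\) is the indicator function of a point, the call evaluates \(g\) and its derivatives there. Computation between calls is free.

The construction depends on the accuracy \(\epsilon\), a real parameter \(\kappa\), and an index \(\gamma\in\{1,2\}\). We assume throughout Sections~\ref{sec:construction} and~\ref{sec:analysis} that
\begin{equation}\label{eq:range}
\kappa\ge4,\qquad 0<\epsilon\le c_1/\kappa,\qquad n\ge C_0\kappa^4\ell^{\gamma+1},\qquad\text{where }\ell:=\log(1/\epsilon).
\end{equation}
The smooth part will be \(f=f_0+p\), where \(f_0\) is a fixed concave quadratic and \(p\) is the perturbation.

\begin{assumption}\label{assume:p}
If \(\gamma=1\), then \(p\) is affine. If \(\gamma=2\), then \(p\) is twice continuously differentiable and \(\|\nabla^2p(x)\|\le c_0/\kappa^2\) for all \(x\).
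\end{assumption}

No bound is placed on \(\nabla p(0)\). The constants \(c_0\), \(c_1\) and \(C_0\) are fixed in Section~\ref{sec:embed}.

\subsection{A zero-chain on a binary tree}

Let \(J\ge1\) and \(r_0>0\). Take the complete binary tree of height \(J\), which has \(T=2^{J+1}-1\) nodes. Label the nodes \(1,\dots,T\) in post-order: first the left subtree, then the right subtree, then the node itself. The root is \(T\). Let \(h(a)\) be the height of node \(a\), with leaves at height \(0\), and let \(a^-\) and \(a^+\) be the left and right children of an internal node \(a\). Put
\[
\rho=2+2/\kappa,\qquad r_h=\rho^{h/2}r_0,\qquad \omega_a=r_{h(a)}^2,\qquad K=210\kappa .
\]

Fix a nondecreasing \(C^\infty\) function \(\chi\) with \(\chi=0\) on \((-\infty,0]\) and \(\chi=1\) on \([1,\infty)\), and let
\[
\Phi(t)=10\int_{-\infty}^t\chi(u+2)\chi(5-u)\,du .
\]
Then \(0\le\Phi\le70\) and \(0\le\Phi'\le10\). The function \(\Phi\) vanishes on \((-\infty,-2]\), has slope \(10\) on \([-1,4]\), is concave on \([-1,\infty)\), and is constant on \([5,\infty)\).

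For \(s\in\R^T\) define, from the leaves upwards,
\begin{align}
U_a&=\begin{cases}
\omega_a\Phi(s_a),& a\text{ a leaf},\\[2pt]
R_{a^-}+\chi(s_{a^-}-3)\big[R_{a^+}+\chi(s_{a^+}-3)\,\omega_a\Phi(s_a)\big],&\text{otherwise},
\end{cases}\label{eq:U}\\
R_a&=\omega_a\Phi(s_a-3)+\chi(s_a-2)K\omega_a+\big(1-\chi(s_a-2)\big)U_a .\label{eq:R}
\end{align}
Let \(R=R_T\), and call \(\lambda_a(s)=\partial_aR(s)/\omega_a\) the \emph{force} on node \(a\). We also write \(s^{[t]}=(s_1,\dots,s_t,0,\dots,0)\).

One should view \(R_a\) as the reward collected in the subtree of \(a\). The right subtree opens when the left child has been raised, and \(s_a\) starts to rise when both children have been raised. Once \(s_a\ge3\), the whole subtree is replaced by the constant \(K\omega_a\) and its variables are released.

\begin{lemma}\label{lem:tree}
There is an absolute constant \(C_1\ge1\) such that the following hold for every \(s\in\R^T\).
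\begin{itemize}
\item[(a)] \(0\le R\le280\kappa\omega_T\), \(\ 0\le\lambda_a\le C_1\kappa\), and \(|\partial_a\partial_bR|\le C_1\kappa\min\{\omega_a,\omega_b\}\). Moreover, \(\lambda_a=0\) if \(s_a\notin[-2,8]\).
\item[(b)] There is a set \(A(s)\), with at most two nodes of each height, such that \(\partial_aR(s)=0\) and \(\partial_b\partial_aR(s)=0\) for all \(a\notin A(s)\) and all \(b\).
\item[(c)] If \(1\le t\le T\) and \(s_a<1\) for all \(a\ge t\), then \(R(s)=R(s^{[t]})\).
\item[(d)] If \(s_a\ge\lambda_a(s)-1\) for all \(a\), then \(s_T>7\).
\end{itemize}
\end{lemma}

\begin{proof}
We first show by induction on the height that
\begin{equation}\label{eq:Ubound}
0\le U_a\le K\omega_a,\qquad 0\le R_a\le(K+70)\omega_a .
\end{equation}
The second bound follows from the first and \eqref{eq:R}. The first is clear at a leaf. At an internal node,
\(U_a\le[2(K+70)/\rho+70]\,\omega_a\le K\omega_a\), because \(K\rho=2K+420\) and \(\rho\le4\).

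Define multipliers \(\pi_a\in[0,1]\) by
\[
\pi_T=1,\qquad \pi_{a^-}=\pi_a\big(1-\chi(s_a-2)\big),\qquad \pi_{a^+}=\pi_{a^-}\,\chi(s_{a^-}-3).
\]
Induction from the root gives
\begin{equation}\label{eq:chain}
\partial_bR=\pi_a\,\partial_bR_a\qquad\text{for every proper descendant \(b\) of \(a\)}.
\end{equation}
Outside \(R_a\), the variable \(s_a\) occurs only in the factor \(\chi(s_a-3)\) of formula \eqref{eq:U} for the parent of \(a\), where it multiplies a nonnegative quantity. Hence \(\partial_aR\ge\pi_a\partial_aR_a\). Since \(\chi'(s_a-2)(K\omega_a-U_a)\ge0\), we obtain
\begin{equation}\label{eq:force}
\lambda_a\ge\pi_a\Big[\Phi'(s_a-3)+\big(1-\chi(s_a-2)\big)\,\theta_a\,\Phi'(s_a)\Big]\ge0,
\end{equation}
where \(\theta_a=1\) at a leaf and \(\theta_a=\chi(s_{a^-}-3)\chi(s_{a^+}-3)\) otherwise.

(a) The bound on \(R\) follows from \eqref{eq:Ubound}. The last assertion holds because every function of \(s_a\) in \eqref{eq:U} and \eqref{eq:R} is locally constant outside \([-2,8]\).

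For the derivatives, let \(u\) be the parent of \(a\), or \(u=T\) if \(a=T\). Then \(\partial_aR=\pi_u\partial_aR_u\). View \(R_u\) as a function of \((s_u,s_{u^-},s_{u^+})\) with the other variables fixed. It is a sum of a bounded number of products of translates of \(\chi\) and \(\Phi\). Each product has boundedly many factors and, by \eqref{eq:Ubound}, a coefficient of size \(\mathcal{O}(\kappa\omega_u)\). Its first and second derivatives in these three variables are therefore \(\mathcal{O}(\kappa\omega_u)=\mathcal{O}(\kappa\omega_a)\). This bounds \(\lambda_a\).

For the second derivatives we may assume \(\omega_b\ge\omega_a\). We have
\[
\partial_b\partial_aR=(\partial_b\pi_u)\,\partial_aR_u+\pi_u\,\partial_b\partial_aR_u .
\]
Each variable occurs in at most one factor of \(\pi_u\), so \(|\partial_b\pi_u|\le\max\chi'\). The last term vanishes unless \(b\in\{u,u^-,u^+\}\). Both terms are thus \(\mathcal{O}(\kappa\omega_a)\).

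(b) Walk from the root to a leaf, moving from \(u\) to \(u^-\) if \(s_{u^-}<3\) and to \(u^+\) otherwise. Let \(A(s)\) consist of the root and both children of each internal node visited. A node \(a\notin A(s)\) is a proper descendant of a child \(u^-\) or \(u^+\) that the walk did not take.

If that child is \(u^+\), then \(s_{u^-}<3\), and by \eqref{eq:chain} the function \(\partial_aR\) is \(\chi(s_{u^-}-3)\) times a smooth function. If it is \(u^-\), then \(s_{u^-}\ge3\), and by \eqref{eq:chain} and \eqref{eq:R} the function \(\partial_aR\) is \(1-\chi(s_{u^-}-2)\) times a smooth function. In both cases the indicated factor and its gradient vanish at \(s\).

(c) The set \(\Omega=\{s: s_a<1\text{ for all }a\ge t\}\) is open and convex, and it contains \(s^{[t]}\). It suffices to show that \(\partial_aR=0\) on \(\Omega\) for \(a>t\). On \(\Omega\), the variable \(s_a\) enters only through \(\Phi(s_a)\), so \(\partial_aR=\pi_a\theta_a\omega_a\Phi'(s_a)\). If \(a\) is internal, then \(a^+=a-1\ge t\), and hence \(\theta_a=0\). If \(a\) is a leaf, then \(a>1\) is the first node of the right subtree of some node \(u\). In this case \(u^-=a-1\ge t\), and \(\pi_a\) contains the factor \(\chi(s_{u^-}-3)=0\).

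(d) Call a node \(a\) \emph{unfinished} if \(\pi_a=1\) and \(s_a\le7\). At such a node the hypothesis gives \(\lambda_a\le8\) and \(s_a\ge-1\). If \(s_a\in[2,7]\), then \eqref{eq:force} gives \(\lambda_a\ge10\), which is impossible. Hence \(s_a\in[-1,2)\), so \(\chi(s_a-2)=0\), and \eqref{eq:force} gives \(10\theta_a\le8\). Therefore \(a\) is internal and \(\min\{s_{a^-},s_{a^+}\}<4\).

If \(s_{a^-}<4\), then \(a^-\) is unfinished. Otherwise \(\pi_{a^+}=1\) and \(a^+\) is unfinished. So every unfinished node has an unfinished child. The tree is finite, so no node is unfinished. Since \(\pi_T=1\), this means that \(s_T>7\).
\end{proof}

\subsection{Embedding by random phases}\label{sec:embed}

We now fix the parameters. Let
\[
\Lambda=50C_1\kappa,\qquad \mu=2^{-11}/\Lambda,\qquad r_0=20\epsilon/\mu ,
\]
and define \(c_0\) by \(c_0/\kappa^2=\mu/(800\Lambda)\). Note that \(280\kappa\mu r_0^2=C_2(\kappa\epsilon)^2\) for an absolute constant \(C_2\ge1\). Let \(J\) be the largest integer with
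\begin{equation}\label{eq:J}
280\kappa\mu r_J^2=C_2(\kappa\epsilon)^2\rho^J\le1 .
\end{equation}
We take \(c_1\) in \eqref{eq:range} small enough that \(J\ge1\) and \(\ell\ge1\). By \eqref{eq:J}, we have \(J\le3\ell\) and \(r_J=\mathcal{O}(1)\). By the maximality of \(J\) and the inequality \(1/\log_2\rho\ge1-2/\kappa\),
\begin{equation}\label{eq:T}
r_J\ge1,\qquad T-1\ge2^J=\tfrac12\big(\rho^{J+1}\big)^{1/\log_2\rho}\ge\frac{1}{2C_2}(\kappa\epsilon)^{-2+4/\kappa}.
\end{equation}
Finally, let
\[
w^2=C_3\ell^\gamma,\qquad m=\big\lceil2(1600\Lambda^2w)^2\big\rceil,\qquad \eta=w\sqrt{2/m}\le\frac1{1600\Lambda^2},
\]
where \(C_3\) is large enough for the union bounds in Lemmas~\ref{lem:equilibrium} and~\ref{lem:hidden}. We choose \(C_0\) so that \eqref{eq:range} implies \(n\ge m(J+1)\).

Split the first \(m(J+1)\) coordinates of \(x\) into blocks \(x^{(0)},\dots,x^{(J)}\in\R^m\). Let the \emph{phases} \(\alpha_{a,i}\), for \(1\le a\le T\) and \(1\le i\le m\), be independent and uniform on \([0,2\pi]\). For a node \(a\) of height \(h\) define
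\[
s_a(x)=\frac1w\sqrt{\frac2m}\sum_{i=1}^m\cos\Big(\frac{w\,x_i^{(h)}}{r_h}+\alpha_{a,i}\Big),\qquad e_a(x)=r_h\nabla s_a(x).
\]
The vector \(e_a(x)\) is supported on block \(h\), where its entries are \(-\sqrt{2/m}\,\sin(wx_i^{(h)}/r_h+\alpha_{a,i})\). For all \(x\),
\begin{equation}\label{eq:features}
\|e_a(x)\|\le\sqrt2,\qquad \omega_a\|\nabla^2s_a(x)\|\le\eta .
\end{equation}
For a fixed point \(z\) we have \(\mathbb{E}\,s_a(z)=0\) and \(\mathbb{E}\langle e_a(z),e_b(z)\rangle=\delta_{ab}\), the Kronecker symbol. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\mathbb{P}\big(|s_a(z)|>\beta\big)\le2e^{-\beta^2w^2/4},\qquad
\mathbb{P}\big(|\langle e_a(z),e_b(z)\rangle-\delta_{ab}|>\eta\big)\le2e^{-w^2/4}.
\end{equation}

Our instance of Problem~\eqref{eq:ncp} is
\begin{equation}\label{eq:instance}
\psi(x)=-R(s(x)),\qquad g(x)=\tfrac14\|x\|^2+\mu\psi(x),\qquad f(x)=f_0(x)+p(x),
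\end{equation}
where \(f_0(x)=(\frac\mu2-\frac14)\|x\|^2\). The law of \(g\) does not depend on \(p\). Under Assumption~\ref{assume:p},
\begin{equation}\label{eq:B}
\varphi=\mu(B+\psi),\qquad B(x):=\tfrac12\|x\|^2+p(x)/\mu,\qquad \|\nabla^2B-I\|\le\frac1{800\Lambda}.
\end{equation}
For \(0\le t\le T\) we also use the truncations \(\psi_t(x)=-R(s(x)^{[t]})\) and \(g_t(x)=\frac14\|x\|^2+\mu\psi_t(x)\). They depend only on the phases of the nodes \(1,\dots,t\), and \(g_T=g\).

\begin{lemma}\label{lem:class}
Suppose Assumption~\ref{assume:p} holds. For every value of the phases, each \(g_t\) is \(C^\infty\) with \(\frac14I\preceq\nabla^2g_t\preceq I\). The instance \eqref{eq:instance} satisfies Assumption~\ref{assume:ncp} with \(x_0=\argmin B\), a point that depends only on \(f\). Moreover,
\begin{equation}\label{eq:res}
\|\nabla\varphi(x)\|\le2\|\cG(x)\|\qquad\text{for all }x .
\end{equation}
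\end{lemma}

\begin{proof}
By the chain rule,
\[
\nabla^2\psi_t=-\sum_{a,b\le t}M_{ab}\,e_ae_b^\top-\sum_{a\le t}\lambda_a\omega_a\nabla^2s_a,\qquad M_{ab}=\frac{\partial_a\partial_bR}{\sqrt{\omega_a\omega_b}},
\]
where the derivatives of \(R\) are evaluated at \(s(x)^{[t]}\). By Lemma~\ref{lem:tree}(b), both sums may be restricted to a set with at most two nodes of each height.

By Lemma~\ref{lem:tree}(a), \(|M_{ab}|\le C_1\kappa\,2^{-|h(a)-h(b)|/2}\). The absolute row sums of \(M\), and hence \(\|M\|\), are therefore at most \(12C_1\kappa\). Different heights use different blocks, so the matrix whose columns are the relevant \(e_a\) has squared norm at most \(4\). For the same reason the second sum has norm at most \(2C_1\kappa\eta\). Thus \(\|\nabla^2\psi_t\|\le50C_1\kappa=\Lambda\), and \(\|\nabla^2g_t-\frac12I\|\le2^{-11}\).

Clearly \(\|\nabla^2f\|\le1\). By Lemma~\ref{lem:tree}(a) and \eqref{eq:J}, we have \(-1\le\mu\psi\le0\). Since \(B\) is strongly convex, Assumption~\ref{assume:ncp}(iii) follows from \eqref{eq:B}. Finally, the optimality condition for \(\prox_g\) reads \(\cG(x)=\nabla f(x)+\nabla g(x-\cG(x))\). As \(\nabla g\) is \(1\)-Lipschitz, this gives \eqref{eq:res}.
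\end{proof}

\section{Local regularity and global complexity}\label{sec:analysis}

\subsection{Stationary points and the local error bound}

The next lemma is the main step. It says that at every nearly stationary point, each hidden variable is close to the force acting on it. There are many more variables than dimensions, so the vectors \(e_a\) are linearly dependent, and the sparsity in Lemma~\ref{lem:tree}(b) is essential.

\begin{lemma}\label{lem:equilibrium}
Fix \(p\) satisfying Assumption~\ref{assume:p}. With probability at least \(1-\epsilon/2\), every \(x\in\R^n\) with \(\|\nabla\varphi(x)\|\le2\epsilon\) satisfies
\[
|s_a(x)-\lambda_a(s(x))|\le1\quad\text{for all }a,\qquad\text{and hence}\qquad s_T(x)>7 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reference points.} For a height \(h\), let \(V_h\) be the set of vectors \(\nu=(\nu_b)_{h(b)>h}\) with entries in \([0,\Lambda]\) and at most two nonzero entries of each height. For \(h=J\), it consists of the empty vector. For \(\nu\in V_h\) put
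\[
B_\nu=B-\sum_{h(b)>h}\nu_b\,\omega_b\,s_b .
\]
By \eqref{eq:features}, \eqref{eq:B} and the block structure,
\begin{equation}\label{eq:Bnu}
\|\nabla^2B_\nu-I\|\le\frac1{800\Lambda}+2\Lambda\eta\le\frac1{400\Lambda}.
\end{equation}
So \(B_\nu\) has a unique minimizer \(y_\nu\). For fixed \(\nu\), this point is independent of the phases at height \(h\).

Let \(\tau=r_0/(400r_J)\), and let \(\bar\nu\) be obtained by rounding each entry of \(\nu\) down to a multiple of \(\tau\). Since \(\rho\ge2\),
\begin{equation}\label{eq:geom}
2\sqrt2\sum_{j\le h}r_j\le\frac{2\sqrt2}{1-2^{-1/2}}\,r_h\le9.7\,r_h .
\end{equation}
Applied with \(h=J\), this gives \(\|\nabla B_\nu-\nabla B_{\bar\nu}\|\le10\tau r_J\) everywhere. By \eqref{eq:Bnu},
\begin{equation}\label{eq:round}
\|y_\nu-y_{\bar\nu}\|\le20\tau r_J=r_0/20 .
\end{equation}

\emph{Step 2: the good event.} Let \(\mathcal{E}\) be the event that, for every height \(h\), every \(z=y_{\bar\nu}\) with \(\nu\in V_h\), and all nodes \(a,b\) of height \(h\),
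\begin{equation}\label{eq:good}
|s_a(z)|\le\tfrac1{10},\qquad|\langle e_a(z),e_b(z)\rangle-\delta_{ab}|\le\eta .
\end{equation}
For each \(h\) there are at most \(N=(T(1+\Lambda/\tau))^{2J}\) rounded vectors. By \eqref{eq:J} we have \(\Lambda/\tau=\mathcal{O}(1/\epsilon)\), so \(\log N=\mathcal{O}(\ell^2)\).

If \(p\) is affine, then \(B_\nu\) is separable across blocks, and block \(h\) of \(y_\nu\) is the same for all \(\nu\in V_h\). Conditions \eqref{eq:good} involve only that block, so in this case we may take \(N=1\).

Conditioning on the phases at heights above \(h\) and using \eqref{eq:hoeffding}, we obtain
\[
\mathbb{P}(\mathcal{E}^c)\le4T^2Ne^{-w^2/400}\le\epsilon/2
\]
for both values of \(\gamma\), provided that \(C_3\) is large enough.

\emph{Step 3: a deterministic estimate.} Suppose that \(\mathcal{E}\) occurs and \(\|\nabla\varphi(x)\|\le2\epsilon\). Then \(\zeta:=\nabla(B+\psi)(x)\) has norm at most \(2\epsilon/\mu=r_0/10\). Write \(\lambda_b=\lambda_b(s(x))\), and fix a node \(a\) of height \(h\). By Lemma~\ref{lem:tree}(a) and (b), the vector \(\nu=(\lambda_b)_{h(b)>h}\) belongs to \(V_h\). Since \(\nabla\psi(x)=-\sum_b\lambda_br_{h(b)}e_b(x)\),
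\begin{equation}\label{eq:d}
d:=\nabla B_\nu(x)=\zeta+\sum_{h(b)\le h}\lambda_b\,r_{h(b)}\,e_b(x).
\end{equation}
By Lemma~\ref{lem:tree}(b) and \eqref{eq:geom}, \(\|d\|\le10\Lambda r_h\).

By \eqref{eq:Bnu}, \(d=(I+E)(x-y_\nu)\) for a matrix \(E\) with \(\|E\|\le1/(400\Lambda)\). Hence \(\|x-y_\nu\|\le20\Lambda r_h\) and \(\|x-y_\nu-d\|\le r_h/20\). With \(z=y_{\bar\nu}\), inequality \eqref{eq:round} now gives
\begin{equation}\label{eq:xz}
\|x-z-d\|\le r_h/10,\qquad\|x-z\|\le11\Lambda r_h .
\end{equation}
Taylor's formula and \eqref{eq:features} yield
\begin{equation}\label{eq:e1}
\Big|s_a(x)-s_a(z)-\frac{\langle e_a(z),x-z\rangle}{r_h}\Big|\le\frac\eta2(11\Lambda)^2\le61\eta\Lambda^2 .
\end{equation}
The terms of \eqref{eq:d} with \(h(b)<h\) are orthogonal to \(e_a(z)\). Therefore, by \eqref{eq:xz} and \(\|\zeta\|\le r_h/10\),
\begin{equation}\label{eq:e2}
\Big|\frac{\langle e_a(z),x-z\rangle}{r_h}-\sum_{h(b)=h}\lambda_b\langle e_a(z),e_b(x)\rangle\Big|\le\frac{2\sqrt2}{10}.
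\end{equation}
For \(h(b)=h\), \eqref{eq:features} and \eqref{eq:xz} give \(\|e_b(x)-e_b(z)\|\le11\eta\Lambda\). With \eqref{eq:good}, this implies \(|\langle e_a(z),e_b(x)\rangle-\delta_{ab}|\le17\eta\Lambda\). At most two forces at height \(h\) are nonzero, so
\begin{equation}\label{eq:e3}
\Big|\sum_{h(b)=h}\lambda_b\langle e_a(z),e_b(x)\rangle-\lambda_a\Big|\le34\eta\Lambda^2 .
\end{equation}
Adding \eqref{eq:e1}, \eqref{eq:e2}, \eqref{eq:e3} and the first bound in \eqref{eq:good}, we get
\[
|s_a(x)-\lambda_a|\le\frac1{10}+\frac{2\sqrt2}{10}+\frac{95}{1600}<1 .
\]
The node \(a\) was arbitrary, and Lemma~\ref{lem:tree}(d) gives \(s_T(x)>7\).
\end{proof}

\begin{theorem}\label{th:local}
Suppose \eqref{eq:range} holds, and fix \(p\) satisfying Assumption~\ref{assume:p}. With probability at least \(1-\epsilon/2\), the instance \eqref{eq:instance} has the following properties.
\begin{itemize}
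\item[(a)] It has exactly one stationary point \(x^*\), which is its global minimizer.
\item[(b)] On the unit ball around \(x^*\), we have \(\frac c\kappa I\preceq\nabla^2\varphi\preceq\frac C\kappa I\).
\item[(c)] The error bound \(\|x-x^*\|\le C\kappa\|\cG(x)\|\) holds on that ball and at every \(\epsilon\)-stationary point.
\end{itemize}
\end{theorem}

\begin{proof}
Let \(\widetilde\Phi\) equal \(\Phi\) on \([-1,\infty)\) and have slope \(10\) on \((-\infty,-1]\). This function is smooth and concave. Put
\[
\widetilde\varphi=\mu\big(B-\omega_T\widetilde\Phi(s_T-3)-K\omega_T\big).
\]
By \eqref{eq:R}, \(\varphi=\widetilde\varphi\) on the open set \(W=\{x:s_T(x)>3\}\). We have
\[
\nabla^2\widetilde\varphi/\mu=\nabla^2B-\widetilde\Phi''(s_T-3)\,e_Te_T^\top-\widetilde\Phi'(s_T-3)\,\omega_T\nabla^2s_T .
\]
The second term is positive semidefinite and bounded, and the third has norm at most \(10\eta\). Hence \(\frac\mu2I\preceq\nabla^2\widetilde\varphi\preceq C\mu I\) on \(\R^n\).

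Assume the event of Lemma~\ref{lem:equilibrium}. By \eqref{eq:res}, all \(\epsilon\)-stationary points lie in \(W\). In particular, every stationary point of \(\varphi\) is the unique minimizer \(x^*\) of \(\widetilde\varphi\). Since \(\varphi\) attains its minimum, (a) follows.

By \eqref{eq:features} and \eqref{eq:T}, the function \(s_T\) is \(\sqrt2\)-Lipschitz. As \(s_T(x^*)>7\), the unit ball around \(x^*\) lies in \(W\), which gives (b). For \(x\in W\), strong convexity of \(\widetilde\varphi\) and \eqref{eq:res} give
\(\|x-x^*\|\le\frac2\mu\|\nabla\varphi(x)\|\le\frac4\mu\|\cG(x)\|\). This proves (c).
\end{proof}

\subsection{The global lower bound}

We next show that even an exact convex subproblem uncovers only one node of the tree.

\begin{lemma}\label{lem:hidden}
Fix \(p\) satisfying Assumption~\ref{assume:p}, and an algorithm that makes at most \(T-1\) calls. With probability at least \(1-\epsilon/2\), its output \(x_{\rm out}\) satisfies \(s_T(x_{\rm out})\le\frac12\).
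\end{lemma}

\begin{proof}
We may assume that the algorithm makes exactly \(T-1\) calls and is defined on every sequence of answers. Consider a simulated run in which the \(t\)-th call \(q_t\) is answered by the oracle of \(g_t\) instead of \(g\). Let \(\tilde x\) be its output, and put
\[
\hat x_t=\argmin\{g_t+q_t\},\qquad \hat x_t'=\argmin\{g_{t-1}+q_t\}.
\]
Let \(\mathcal{F}_t\) be generated by the seed and the phases of the nodes \(1,\dots,t\). By induction, \(q_t\) and \(\hat x_t'\) are \(\mathcal{F}_{t-1}\)-measurable and \(\hat x_t\) is \(\mathcal{F}_t\)-measurable. The output \(\tilde x\) is \(\mathcal{F}_{T-1}\)-measurable. Consider the inequalities
\begin{equation}\label{eq:fresh}
s_t(\hat x_t')\le\tfrac12,\qquad s_a(\hat x_t)\le\tfrac12\quad(1\le t<a\le T),\qquad s_T(\tilde x)\le\tfrac12 .
\end{equation}
There are at most \(T^2\) of them. In each one, the point is independent of the phases of the node concerned. By \eqref{eq:hoeffding}, they all hold with probability at least \(1-2T^2e^{-w^2/16}\ge1-\epsilon/2\). We show that the real and simulated runs then coincide.

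By Lemma~\ref{lem:tree}(a), \(|g_t-g_{t-1}|\le8\mu\Lambda\omega_t\) everywhere. Both \(g_t+q_t\) and \(g_{t-1}+q_t\) are \(\frac14\)-strongly convex. Adding the growth inequalities at their minimizers gives
\[
\tfrac14\|\hat x_t-\hat x_t'\|^2\le(g_t-g_{t-1})(\hat x_t')-(g_t-g_{t-1})(\hat x_t)\le16\mu\Lambda\omega_t=\omega_t/128 .
\]
The function \(s_t\) is \(\sqrt{2/\omega_t}\)-Lipschitz, so \(s_t(\hat x_t)\le\frac12+\frac14<1\).

Together with \eqref{eq:fresh}, this shows that \(s_a<1\) near \(\hat x_t\) for all \(a\ge t\). By Lemma~\ref{lem:tree}(c), \(g=g_t\) in a neighborhood of \(\hat x_t\). Hence \(\hat x_t\) is a local minimizer, and therefore the minimizer, of the strongly convex function \(g+q_t\). The values and derivatives of \(g\) and \(g_t\) agree there as well. By induction on \(t\), the two runs make the same calls and receive the same answers. Thus \(x_{\rm out}=\tilde x\).
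\end{proof}

\begin{theorem}\label{th:lower}
Let \(\kappa\), \(\epsilon\), \(\gamma\) and \(n\) satisfy \eqref{eq:range}, and let \(f_0\) and the random convex function \(g\) be given by \eqref{eq:instance}. For every fixed \(p\) satisfying Assumption~\ref{assume:p}, the problem with \(f=f_0+p\) satisfies Assumption~\ref{assume:ncp}. Every algorithm that makes at most
\[
c\,(\kappa\epsilon)^{-2+4/\kappa}
\]
calls to the convex subproblem oracle returns an \(\epsilon\)-stationary point with probability at most \(\epsilon\).
\end{theorem}

\begin{proof}
The first statement is Lemma~\ref{lem:class}. With \(c=1/(2C_2)\), inequality \eqref{eq:T} shows that the algorithm makes at most \(T-1\) calls. With probability at least \(1-\epsilon\), the conclusions of Lemmas~\ref{lem:equilibrium} and~\ref{lem:hidden} both hold. Then \(s_T(x_{\rm out})\le\frac12\) forces \(\|\nabla\varphi(x_{\rm out})\|>2\epsilon\), and \eqref{eq:res} gives \(\|\cG(x_{\rm out})\|>\epsilon\).
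\end{proof}

In smoothed analysis the instance is fixed and the perturbation is random. Exchanging the two averages gives that form of the result.

\begin{corollary}\label{cor:smoothed}
Let \(p\) be a random perturbation on \(\R^n\) with an arbitrary distribution, subject to the conditions below, and let \(\ell=\log(1/\epsilon)\). In each of the following cases there is a concave quadratic \(f_0\) with this property. For every algorithm that makes at most \(N\) calls, there is a deterministic convex \(g\) such that the problem with \(f=f_0+p\) satisfies Assumption~\ref{assume:ncp}, and the algorithm returns an \(\epsilon\)-stationary point with probability at most \(\epsilon\) over \(p\) and its seed.
\begin{itemize}
\item[(a)] \(\epsilon\le c\), \(\ n\ge C\ell^7\), \(\ \sup_x\|\nabla^2p(x)\|\le c/\ell^2\), and \(N=c\,\epsilon^{-2}/\ell^2\).
\item[(b)] \(\delta\in(0,1]\), \(\ \epsilon\le c\delta\), \(\ n\ge C\delta^{-4}\ell^3\), \(\ \sup_x\|\nabla^2p(x)\|\le c\delta^2\), and \(N=c\,\delta^2\epsilon^{-2+\delta}\).
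\item[(c)] \(n\ge C\), \(\ p\) is linear, \(\ \epsilon=e^{-c_2\sqrt n}\), and \(N=c\,e^{c_2\sqrt n}\).
\end{itemize}
\end{corollary}

\begin{proof}
Draw the phases independently of \(p\). By Theorem~\ref{th:lower} and Fubini's theorem, some value of the phases gives success probability at most \(\epsilon\). For (a), take \(\gamma=2\) and \(\kappa=\ell\), and note that \((\kappa\epsilon)^{4/\kappa}\ge e^{-4}\). For (b), take \(\gamma=2\) and \(\kappa=4/\delta\). For (c), take \(\gamma=1\), \(\kappa=4\) and \(c_2=(4^4C_0)^{-1/2}\).
\end{proof}

\begin{table}[h!]
\centering
\caption{Oracle lower bounds for first-order stationary points.}\label{tab:lb}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}\hline
Ref. & Algorithms & Dimension & Perturbation & Lower bound\\ \hline
\cite{BM20} & randomized & \(2\) & none & \(\widetilde\Omega(\epsilon^{-1/2})\)\\ \hline
\cite{HZ23} & deterministic & \(2\) & none & \(\Omega(\epsilon^{-1})\)\\ \hline
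\cite{CDHS20} & randomized & \({\rm poly}(1/\epsilon)\) & none & \(\Omega(\epsilon^{-2})\)\\ \hline
\cite{HMT26} & deterministic & \({\rm poly}(1/\epsilon)\) & none & \(\Omega(\epsilon^{-2})\)\\ \hline
Cor.~\ref{cor:smoothed}(a) & randomized & \(\mathcal{O}(\ell^7)\) & any with \(\|\nabla^2p\|\le c/\ell^2\) & \(\Omega(\epsilon^{-2}/\ell^2)\)\\ \hline
\end{tabular}
\end{table}

\begin{remark}
Table~\ref{tab:lb} compares the result with earlier lower bounds. We add four comments.
\begin{itemize}
\item[(i)] Under Assumption~\ref{assume:ncp}, a proximal gradient step decreases \(\varphi\) by at least \(\frac12\|\cG(x)\|^2\) \cite[Ch.~10]{B17}, so \(2\epsilon^{-2}+1\) calls always suffice. Corollary~\ref{cor:smoothed}(a) is therefore tight up to a factor \(\mathcal{O}(\ell^2)\). In particular, the global rate in \cite[Theorem~1]{Z24} is optimal up to logarithms among all randomized methods, even after perturbation.

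\item[(ii)] The local analysis in \cite{Z24} assumes that the distance to the stationary set is at most a constant times \(\|\cG(x)\|^q\), with \(q>1\). Since \(\cG\) is Lipschitz, no exponent \(q>1\) is possible at an isolated stationary point. Theorem~\ref{th:local} gives the best possible exponent \(q=1\), and by part (b) of that theorem Newton's method for \(\varphi\) converges quadratically near \(x^*\). The cost lies in getting there: on the events of Lemmas~\ref{lem:equilibrium} and~\ref{lem:hidden}, we have \(\|x_{\rm out}-x^*\|\ge6.5/\sqrt2>1\).

\item[(iii)] The proof shows that \(\|\nabla\varphi(x_{\rm out})\|>2\epsilon\). So the same bounds hold for unconstrained minimization of a function with \(1\)-Lipschitz gradient, against algorithms that evaluate its derivatives of all orders. This covers regularized Newton methods.

\item[(iv)] Some restrictions on the perturbation are unavoidable. The choice \(p=-f_0\), whose Hessian is large, makes the problem convex, and a linear \(p\) chosen with knowledge of \(g\) can make the origin stationary. The theorem also relies on the generality of Assumption~\ref{assume:ncp}. Our \(g\) is not a simple regularizer, and we do not bound its third derivatives uniformly in \(\epsilon\). We make no claim about the \(\ell_1\) norm combined with a loss whose Hessian has a moderate Lipschitz constant.
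\end{itemize}
\end{remark}

\section{The smoothed complexity when the dimension is small}\label{sec:smalln}

This section shows that no result like Corollary~\ref{cor:smoothed} holds in fixed dimension. Let \(f_0\) now be any function with \(1\)-Lipschitz gradient, let \(g\) be proper, closed and convex, and let \(f=f_0-\langle v,\cdot\rangle\). Algorithm~\ref{alg:subdivision} is a standard exclusion method applied to the normal map
\[
F(z)=\nabla f_0(\prox_g(z))+z-\prox_g(z).
\]
Each evaluation of \(F\) uses one proximal call.

\begin{algorithm}[h!]
\caption{Subdivision for the normal map.}\label{alg:subdivision}
\begin{algorithmic}[1]
\REQUIRE a cube \(Q\subset\R^n\) of side \(D\), and \(\epsilon\in(0,D]\).
\STATE Retain \(Q\), and set \(\bar k=\lceil\log_2(2D\sqrt n/\epsilon)\rceil\).
\FOR{\(k=1,\dots,\bar k\)}
\STATE Split each retained cube into \(2^n\) cubes of side \(D_k=2^{-k}D\).
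\STATE Retain those whose center \(z\) satisfies \(\|F(z)-v\|\le D_k\sqrt n\).
\ENDFOR
\RETURN \(\prox_g(z)\), where \(z\) is the center of a retained cube.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Suppose that \(v\) has a density bounded by \(\sigma^{-n}\). Let \(Q\) be a fixed cube of side \(D\ge\max\{\sigma,\epsilon\}\) that almost surely contains \(x^*-\nabla f(x^*)\) for some stationary point \(x^*\). Then Algorithm~\ref{alg:subdivision} almost surely returns an \(\epsilon\)-stationary point, and its expected number of proximal calls is at most
\[
(10D/\sigma)^n\,\lceil\log_2(2D\sqrt n/\epsilon)\rceil .
\]
\end{theorem}

\begin{proof}
Both \(\prox_g\) and \(I-\prox_g\) are nonexpansive, so \(F\) is \(2\)-Lipschitz. The point \(z^*=x^*-\nabla f(x^*)\) satisfies \(\prox_g(z^*)=x^*\) and \(F(z^*)=v\). Hence a cube containing \(z^*\) is retained at every stage. For the output \(x=\prox_g(z)\), we have \(x-\nabla f(x)=z-(F(z)-v)\). Therefore \(\|\cG(x)\|\le\|F(z)-v\|\le\epsilon\).

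A ball of radius \(D_k\sqrt n\) has volume at most \((2\pi e)^{n/2}D_k^n\le(5D_k)^n\). So each of the \(2^{kn}\) dyadic cubes of stage \(k\) is retained with probability at most \((5D_k/\sigma)^n\). The expected number of retained cubes is thus at most \((5D/\sigma)^n\) at every stage, including \(k=0\). Each of them causes \(2^n\) calls at the next stage.
\end{proof}

\begin{remark}
If \(D\) and \(1/\sigma\) are polylogarithmic in \(1/\epsilon\), Theorem~\ref{th:upper} shows that a lower bound polynomial in \(1/\epsilon\) requires \(n=\Omega(\ell/\log\ell)\).

The theorem also applies to our instances. Take \(\kappa=4\) and \(\gamma=1\), and let \(v\) be uniform on a cube of side \(n^{-1/2}\) centered at the origin. A stationary point satisfies \(x^*=v/\mu-\nabla\psi(x^*)\), and \(\|\nabla\psi\|\le10\Lambda r_J\) by \eqref{eq:geom}. So one may take \(D=\mathcal{O}(1)\). At the accuracy of Corollary~\ref{cor:smoothed}(c), the smoothed complexity of this family lies between \(e^{\Omega(\sqrt n)}\) and \(e^{\mathcal{O}(n\log n)}\).
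\end{remark}

\section{Conclusions}\label{sec:con}

For a general convex term accessed through convex subproblems, the global and local rates of proximal Newton-type methods cannot be merged into a bound polynomial in the dimension and in \(\log(1/\epsilon)\). This remains true after an arbitrary independent linear perturbation and a small perturbation of the Hessian, and on problems whose only stationary point is a well-conditioned minimizer. In polylogarithmic dimension the global phase can last for \(\epsilon^{-2}\) steps, up to a squared logarithm.

Two questions remain. The first is whether the logarithmic loss is necessary in polylogarithmic dimension. The second is whether the true dependence on the dimension is closer to \(e^{\sqrt n}\) or to \(e^n\). Our construction stores \(\Theta(\ell)\) checkpoints and spends at least \(\Omega(\ell)\) coordinates to hide each one, so a stronger lower bound would need a different mechanism.

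\end{document}
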